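# Between Behavioral and Classic QLTL

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavioral QLTL, due to De Giacomo and Perelli, forbids Skolem functions to read the future. On sentences with prefix $(\forall\exists)^n$ this lowers the complexity from $(2n-1)$-EXPSPACE to $(n+1)$-EXPTIME. We show that for $n\ge2$ no intermediate semantics does better: every set of classically true sentences that contains the behaviorally true ones is $(n+1)$-EXPTIME-hard on this prefix.

This is one case of a complete classification. Fix $k\ge2$ quantifier blocks, the first universal, and $a,b\ge1$. Suppose that either a sentence has a Skolem function with $a$-fold exponential lookahead, or its negation has one with $b$-fold exponential lookahead. Deciding which is complete for the smallest of $(k-1)$-EXPSPACE, $\lceil (k+a)/2\rceil$-EXPTIME, $\lfloor (k+b)/2\rfloor$-EXPSPACE, and $(\max(a,b)+1)$-EXPTIME. The classification also covers zero and unrestricted lookahead. It shows that the weak-behavioral semantics has optimal complexity among all extensions of the behavioral one that never accept both a sentence and its negation.

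## 1 Introduction

A plan has to choose each action from what has been observed so far. An existential quantifier of Quantified Linear-Time Temporal Logic (QLTL) is under no such obligation, since its Skolem function reads entire traces. De Giacomo and Perelli [DP21] removed this mismatch by defining *Behavioral QLTL*, where Skolem functions read only the past and the present. Planning in nondeterministic domains and synthesis with hierarchical information then become satisfiability problems.

The restriction also pays off computationally. With $n$ pairs of blocks $\forall X_i\exists Y_i$, classic truth is $(2n-1)$-EXPSPACE-complete [SVW87], while behavioral truth is $(n+1)$-EXPTIME-complete [DP21]. Behavioral truth implies classic truth, so it is a sound approximation with about half as many exponentials. The *weak-behavioral* semantics of [DP21] is cheaper still, being 2-EXPTIME-complete with unbounded alternation, but it accepts some classically false sentences.

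It is natural to ask how far this can be pushed. Is there a semantics that accepts whatever processes can achieve, accepts nothing classically false, and is cheaper than the behavioral one? Hardness of the two endpoints does not decide the matter, because an easy set can lie between two hard ones. Indeed, the behaviorally true sentences and their negations are both nonelementary to recognize, and yet the weak-behavioral semantics tells them apart in doubly exponential time.

In this paper we answer the question, together with its quantitative version, in which Skolem functions may read a bounded stretch of the future. Consider sentences with $k\ge2$ blocks, the first universal. We have to accept those with a Skolem function of $a$-fold exponential lookahead, and reject those whose negation has one of $b$-fold exponential lookahead. For fixed $k$ and $a,b\ge1$, we prove that this task is complete for the smallest of

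$$(k-1)\text{-EXPSPACE},\quad \Big\lceil \tfrac{k+a}{2}\Big\rceil\text{-EXPTIME},\quad \Big\lfloor \tfrac{k+b}{2}\Big\rfloor\text{-EXPSPACE},\quad (\max(a,b)+1)\text{-EXPTIME}.$$

Zero lookahead costs the same as singly exponential lookahead, and unrestricted lookahead corresponds to the value $\infty$.

Three consequences bound the possible improvements of [DP21].

- On $(\forall\exists)^n$ with $n\ge2$, every semantics between the behavioral and the classic one is $(n+1)$-EXPTIME-hard, however it is defined.
- If classic soundness is weakened to never accepting both a sentence and its negation, the optimum is 2-EXPTIME. Hardness starts at the prefix $\forall\exists\forall$.
- On $(\forall\exists)^n$ with $n\ge3$, a sound $(n+1)$-EXPTIME procedure can accept all sentences true with doubly exponential lookahead. No such procedure can accept all those true with triply exponential lookahead.

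The two middle upper bounds come from a *hybrid* semantics, which reads inner quantifiers classically and outer ones as processes. The lower bounds need reductions in which the winning side has limited lookahead while its opponent has no such limit. We obtain them from two ways of gaining an exponential. One costs a single block and requires lookahead from the defending side, and the other costs two blocks and requires none. We also simulate alternating machines with a universal player who chooses its transitions without seeing the computation.

## 2 Quantified LTL and Automata

**Formulas.** We use LTL over infinite traces, with the operators $\mathsf X,\mathsf U,\mathsf F,\mathsf G$. An *interpretation* of a set $Z$ of variables is a word in $(2^Z)^\omega$. The formula $\mathit{one}(p)=\mathsf Fp\wedge\mathsf G(p\to\mathsf{XG}\neg p)$ says that $p$ holds exactly once.

All QLTL formulas are in prenex form $\varphi=\wp\psi$. The *matrix* $\psi$ is an LTL formula, and $\wp=Q_1Z_1\cdots Q_kZ_k$ consists of $k$ alternating *blocks*, each a finite set of variables. In the classic semantics, $Q_iZ_i$ ranges over the interpretations of $Z_i$. A *sentence* has no free variables.

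We write $\overline\wp$ for the dual prefix and $\neg\varphi$ for $\overline\wp\neg\psi$. Double negations are cancelled, and the size $|\varphi|$ does not count negation signs, so $|\neg\varphi|=|\varphi|$.

**Complexity.** Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. By $E_j$ we denote any quantity bounded by $\exp_j$ of a polynomial in the input size. The classes $j$-EXPTIME and $j$-EXPSPACE are given by time and space $E_j$. The word "smallest" refers to the chain

$$1\text{-EXPSPACE}\subseteq2\text{-EXPTIME}\subseteq2\text{-EXPSPACE}\subseteq3\text{-EXPTIME}\subseteq\cdots$$

We rely on the following known results.

- **(F1)** Classic truth of sentences with $k\ge1$ blocks is in $(k-1)$-EXPSPACE. A formula with $m\ge1$ blocks, the first existential, translates to a nondeterministic Büchi automaton of size $E_m$ [SVW87]. By determinization [Pit07] and complementation, every formula with at most $m$ blocks translates to a deterministic parity automaton with $E_{m+1}$ states and $E_m$ priorities.
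- **(F2)** An alternating parity tree automaton with $s$ states translates to a nondeterministic one with $2^{\mathrm{poly}(s)}$ states and $\mathrm{poly}(s)$ priorities [MS95, FS05].
- **(F3)** Parity games, and emptiness of nondeterministic parity tree automata, are solvable in time $v^{O(c)}$ for size $v$ and $c$ priorities [GTW02]. Emptiness of alternating parity word automata is in PSPACE, by on-the-fly alternation elimination (see [DK08]).
- **(F4)** Alternating space $E_h$ equals $(h+1)$-EXPTIME [CKS81].

## 3 Skolem Functions with Lookahead

A *Skolem function* for a prefix assigns to each existential block an interpretation, as a function of the interpretations of the universal blocks preceding it. Its *outcomes* are the joint interpretations obtained by choosing the universal blocks arbitrarily.

**Definition 1 (Lookahead).** Let $d\in\mathbb N\cup\{\infty\}$. A function on interpretations has *lookahead* $d$ if its value at each instant $t$ depends only on its arguments at instants up to $t+d$. For a sentence $\varphi=\wp\psi$, we write $\models_d\varphi$ if $\wp$ has a Skolem function with lookahead $d$ all of whose outcomes satisfy $\psi$.

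Thus $\models_0$ is behavioral truth, and $\models_\infty$ is classic truth [DP21, Theorem 2]. For instance, $\forall x\exists y\,\mathsf G(y\leftrightarrow\mathsf{XX}x)$ needs lookahead $2$. The sentence $\forall x\exists y(\mathsf Gx\leftrightarrow y)$ of [DP21] needs lookahead $\infty$.

We measure lookahead by its tower height. Put $\ell_0(x)=0$, $\ell_a(x)=\exp_a(x)$ for $1\le a<\infty$, and $\ell_\infty(x)=\infty$. We abbreviate $\max(a,1)$ by $\hat a$.

**Definition 2 (Separation).** Fix $k\ge2$ and $a,b\in\mathbb N\cup\{\infty\}$. The instances of $\mathrm{Sep}(k,a,b)$ are the sentences $\varphi$ with $k$ blocks, the first universal. An instance is

- *positive* if $\models_{\ell_a(|\varphi|)}\varphi$;
- *negative* if $\models_{\ell_b(|\varphi|)}\neg\varphi$.

A *separator* is a set that contains all positive instances and no negative one. The problem is *in* a class $\mathcal C$ if some separator belongs to $\mathcal C$. It is $\mathcal C$-*hard* if every language in $\mathcal C$ has a polynomial-time reduction sending members to positive instances and non-members to negative ones.

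No instance is both positive and negative, as $\models_d$ implies classic truth. If the problem is $\mathcal C$-hard, then *every* separator is $\mathcal C$-hard. Sentences that begin with $\exists$ are covered by negating them and exchanging $a$ and $b$.

It is convenient to describe Skolem functions through two players, $\exists$ and $\forall$. A *strategy* gives an interpretation for each block of its player, as a function of the free variables and of all earlier blocks. It *wins on* an interpretation $\pi$ of the free variables if every extension of $\pi$ consistent with it satisfies the matrix (for $\exists$) or falsifies it (for $\forall$). The opponent is not restricted in any way.

**Lemma 1.** *Let $\varphi$ be a sentence with $k$ blocks. If $\exists$ has a winning strategy with lookahead $d$, then $\models_{kd}\varphi$. If $\forall$ has one, then $\models_{kd}\neg\varphi$.*

*Proof.* From left to right, substitute the functions for the player's earlier blocks into those for its later blocks. Lookaheads add up under composition, and the depth of composition is at most $k$. ∎

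## 4 Two Intermediate Semantics

Classic truth is always a separator. We now give two other ways to obtain one.

### 4.1 Staggered semantics

When both lookaheads are finite, a game of perfect information suffices.

**Theorem 1.** *For finite $a$ and $b$, $\mathrm{Sep}(k,a,b)$ is in $(\max(\hat a,\hat b)+1)$-EXPTIME.*

*Proof.* Let $\varphi=Q_1Z_1\cdots Q_kZ_k\,\psi$, let $d=\max(\ell_a(|\varphi|),\ell_b(|\varphi|))$, and let $j=\max(\hat a,\hat b)$. The game has rounds $r=0,1,\dots$. In round $r$, for $i=1,\dots,k$ in this order, the owner of $Z_i$ chooses its value at instant $r-(i-1)d$, provided that this number is nonnegative. All choices are public, and $\exists$ wins if the result satisfies $\psi$.

When $Z_i$ is chosen at instant $t$, all earlier blocks are known up to instant $t+d$. A Skolem function witnessing $\models_d\varphi$ therefore wins the game for $\exists$, and one witnessing $\models_d\neg\varphi$ wins it for $\forall$. So the sentences won by $\exists$ form a separator.

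By (F1), $\psi$ has a deterministic parity automaton with $E_2$ states and $E_1$ priorities. We feed it each instant as soon as all blocks have been chosen there. A position of the game stores the state of the automaton, the values at no more than $kd+1$ pending instants, the index $i$, and the round number capped at $kd$. This is a parity game with $E_{j+1}$ positions and $E_1$ priorities. As $j\ge1$, (F3) solves it in time $E_{j+1}$. ∎

For $d=0$ this is the game by which [DP21, Theorem 8] characterizes weak-behavioral truth. In particular, behavioral truth implies weak-behavioral truth. (Lemma 3 of [DP21], as printed, says otherwise. The example given for it separates *classic* from weak-behavioral truth.)

### 4.2 Hybrid semantics

Storing $a$-fold exponential lookahead takes an automaton with $E_{a+1}$ states. An automaton of that size can also evaluate $a$ inner blocks classically. Only the remaining blocks have to be paid for, at the behavioral rate of one exponential per pair.

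**Theorem 2.** *Fix $k\ge2$ and a finite $a$. There is a set $H_a$ of classically true sentences with $k$ blocks that contains every $k$-block sentence $\varphi$ with $\models_{\ell_a(|\varphi|)}\varphi$, and such that membership in $H_a$ is*

1. *in $\lceil(k+\hat a)/2\rceil$-EXPTIME for sentences beginning with $\forall$;*
2. *in $\lfloor(k+\hat a)/2\rfloor$-EXPSPACE for sentences beginning with $\exists$.*

*Proof.* Let $q=k$ in the first case and $q=k-1$ in the second. In both cases the claimed height is $\lceil(q+\hat a)/2\rceil$. If $q\le\hat a$, this height is at least $q$, and classic truth meets the bound by (F1).

Otherwise let $r=\lceil(q-\hat a)/2\rceil$. Then $2\le2r\le q$, and the claimed height is $\hat a+r$. Write

$$\varphi=\exists Y_0\,\forall X_1\exists Y_1\cdots\forall X_r\exists Y_r\;\eta,$$

where $Y_0=\emptyset$ in the first case and $\eta$ has $q-2r\le\hat a$ blocks. Let $d=\ell_a(|\varphi|)$. We put $\varphi$ in $H_a$ if the displayed outer prefix has a Skolem function with lookahead $d$ all of whose outcomes satisfy $\eta$ classically.

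Such a $\varphi$ is classically true. Moreover, if $\models_d\varphi$, then the outer components of the Skolem function witness $\varphi\in H_a$, because the inner components witness $\eta$ on each outcome. It remains to decide $H_a$.

We first remove the lookahead by delaying all the $Y_i$ by $d$ instants. Let $\mathcal D$ store the last $d$ values of the $X_i$. At each instant $t\ge d$, it feeds the deterministic automaton for $\eta$ with the $X$-values of instant $t-d$ and the $Y$-values of instant $t$. By (F1), $\mathcal D$ has $E_{\hat a+1}$ states and $E_{\hat a}$ priorities. Now $\varphi\in H_a$ iff the outer prefix has a Skolem function with lookahead $0$ all of whose outcomes are accepted by $\mathcal D$.

We decide this by the projection method of [KV01, FS05], also used in [DP21]. Let $A_i=2^{X_1\cup\dots\cup X_i}$. A *level-$i$ tree* is a map $A_i^+\to2^{Y_0\cup\dots\cup Y_i}$. It *extends* a level-$(i-1)$ tree if, at every node, its label without $Y_i$ is the label of the latter tree at the node obtained by erasing $X_i$.

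Let $W_r$ consist of the level-$r$ trees all of whose branches are accepted by $\mathcal D$. Let $W_{i-1}$ consist of the trees that have an extension in $W_i$. Then $\varphi\in H_a$ iff $W_0\neq\emptyset$.

Running $\mathcal D$ on all branches gives a deterministic tree automaton for $W_r$ with $E_{\hat a+1}$ states and $E_{\hat a}$ priorities. A nondeterministic automaton for $W_i$ gives an alternating automaton for $W_{i-1}$ on the same states. The latter guesses a $Y_i$-label and a transition, and sends the state intended for direction $u\in A_i$ in direction $u\setminus X_i$. Its copies correspond to the nodes of a level-$i$ tree, so an accepting run amounts to an extension together with an accepting run on it.

We apply this step followed by (F2), $r-1$ times. The result is a nondeterministic automaton for $W_1$ with $E_{\hat a+r}$ states and $E_{\hat a+r-1}$ priorities. There are only $E_1$ labels and directions, and $\hat a+r\ge2$, so all transition tables are built in time $E_{\hat a+r}$.

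If $Y_0=\emptyset$, then $W_0\ne\emptyset$ iff $W_1\ne\emptyset$, which (F3) decides in time $E_{\hat a+r}$. Otherwise we project once more. Since $A_0$ is a singleton, we obtain an alternating *word* automaton for $W_0$ of size $E_{\hat a+r}$, and (F3) decides its emptiness in space $E_{\hat a+r}$. ∎

## 5 Testing Long Distances

The lower bounds rest on formulas that compare distant instants. We have to keep track of the lookahead that each player needs in order to win them.

### 5.1 Rules and tests

A *rule* is a pair $(\alpha,\beta)$, where $\alpha$ is a Boolean combination of formulas $x$, $\mathsf Xx$, $\mathsf{XX}x$, and $\beta$ is a Boolean combination of variables. Let $L\ge2$. The rule *fails at $t$, at distance $L$,* if $\alpha$ holds at $t$ and $\beta$ does not hold at $t+L$. This depends only on the instants up to $t+L$. An interpretation *obeys* a finite set $R$ of rules at distance $L$ if no rule of $R$ fails anywhere.

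**Definition 3 (Test).** An $(m,L,c,d)$-*test* for $R$ is a formula with $m$ blocks, the first universal, whose free variables are those of $R$, and such that:

- $\forall$ has a single strategy with lookahead $c$ that wins on all interpretations that do not obey $R$ at distance $L$;
- $\exists$ has a single strategy with lookahead $d$ that wins on all interpretations that do.

At exponential distance, a failure can be reported after it has happened.

**Lemma 2.** *Given $R$ and $\nu\ge1$, a $(1,2^\nu,0,0)$-test for $R$ can be built in time polynomial in $\nu$ and the size of $R$.*

*Proof.* Take fresh variables $z_1,\dots,z_\nu,e$, and put

$$\mathit{count}=\bigwedge_i\neg z_i\wedge\mathsf G\bigwedge_i\Big((z_i\leftrightarrow\mathsf X\neg z_i)\leftrightarrow\bigwedge_{j<i}z_j\Big),\qquad \mathit{same}=\bigwedge_i\big(z_i\leftrightarrow\mathsf F(e\wedge z_i)\big).$$

The first formula says that the $z_i$ encode the current instant modulo $2^\nu$. The test is

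$$\forall z_1,\dots,z_\nu,e\ \ \neg\Big(\mathit{count}\wedge\mathit{one}(e)\wedge\bigvee_{(\alpha,\beta)\in R}\mathsf F\big(\alpha\wedge\mathit{same}\wedge\mathsf X(\neg\mathit{same}\ \mathsf U\ (e\wedge\neg\beta))\big)\Big).$$

Suppose that $\mathit{count}$ holds and $e$ holds only at $t'$. At an instant $t\le t'$, $\mathit{same}$ holds iff $t\equiv t'\pmod{2^\nu}$. The disjunct for $(\alpha,\beta)$ thus says exactly that $t'\ge2^\nu$ and this rule fails at $t'-2^\nu$.

If $R$ is obeyed, the matrix is therefore true whatever $\forall$ does. Otherwise $\forall$ wins by counting and raising $e$ at the first $t'$ such that a rule fails at $t'-2^\nu$. This needs no lookahead. ∎

### 5.2 Runs of machines

We use one-tape Turing machines working between end markers. Configurations are words over an alphabet $\Gamma$, with the state written in the scanned cell. The initial configurations on input $w$ are the words in $\triangleright w\,\square^*\triangleleft$, where $\triangleright$ carries the initial state.

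A machine has a finite set $I$ of *instructions*, which is a singleton if the machine is deterministic. Instruction $i$ turns a configuration $C$ into $\Delta_i(C)$, and leaves halting configurations unchanged. Let $\#\notin\Gamma$. As usual, each letter of $\Delta_i(C)$ is a function $\delta_i$ of the three letters centered at the same place in $\#C\#$. We put $\delta_i(u,\#,u')=\#$.

Let $p$ be a variable. Let $V$ consist of a variable $f$ and of constantly many variables that encode two values, $\gamma\in\Gamma\cup\{\#,\bot\}$ and $\iota\in I$. Every assignment encodes some pair of values. An interpretation of $V$ is an *$L$-run from $s$* on input $w$ if:

- $f$ holds only at $s+L$;
- $\gamma$ spells $\bot^s\#C_0\#C_1\cdots$, where $C_0$ is the initial configuration of length $L-2$;
- $\iota$ changes only at instants carrying $\#$;
- $C_{j+1}=\Delta_i(C_j)$, where $i$ is the value of $\iota$ on $\#C_{j+1}$.

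We call the segment $\#C_j$ *row $j$*. It has length $L-1$.

Let $\mathit{init}_w$ be the LTL formula, of size linear in $|w|+1$, that states the following:

- $\gamma=\bot$ before the first occurrence of $p$;
- from that occurrence on, $\gamma$ begins with a word in $\#\triangleright w\,\square^*\triangleleft\#$, and $f$ holds immediately after this word;
- $\mathit{one}(f)$ holds, and $\iota$ changes only at instants carrying $\#$.

For a machine $M$, let $R_M$ consist of the rule $(p,f)$ and, for all $u,v,u'\in\Gamma\cup\{\#\}$, the rule

$$\Big(\gamma=u\wedge\mathsf X(\gamma=v)\wedge\mathsf{XX}(\gamma=u'),\ \ \bigwedge_{i\in I}\big(\iota=i\to\gamma=\delta_i(u,v,u')\big)\Big).$$

**Lemma 3.** *Suppose that $p$ holds only at $s$, and that $L\ge|w|+4$. Then $V$ is an $L$-run from $s$ on input $w$ iff $\mathit{init}_w$ holds and $R_M$ is obeyed at distance $L$.*

*Proof.* From right to left, the rule $(p,f)$ places the unique $f$ at $s+L$. So the instants $s,\dots,s+L-1$ carry $\#C_0\#$, with $C_0$ of length $L-2$. For $t\ge s$, the other rules determine $\gamma$ at $t+L=(t+1)+(L-1)$ from the window centered at $t+1$. This is the same column of the next row, so induction on $t$ gives an $L$-run.

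From left to right, the same calculation verifies the rules at every $t\ge s$. No rule applies at $t<s$, where $p$ is false and $\gamma=\bot$. The formula $\mathit{init}_w$ holds by definition. ∎

### 5.3 Two ways to gain an exponential

Fix a deterministic machine $T$, the *timer*. On empty input it counts in binary on its blank cells until overflow, and then halts. In an $L$-run this takes between $2^{L-4}$ and $O(L2^L)$ steps, each occupying $L-1$ instants.

Let $\mathit{halt}$ say that $\gamma$ carries the halting state. In the $L$-run of $T$ from $s$, $\mathit{halt}$ first holds at $s+L^+$, where $L^+$ depends only on $L$. For all sufficiently large $L$,

$$2^L\le L^+\le4^L.$$

Given $R$, take fresh copies of $p$ and $V$ for the timer, and put

$$\mathit{fail}_R=\bigvee_{(\alpha,\beta)\in R}\Big(\mathsf F(p\wedge\alpha)\wedge\big(\neg\mathit{halt}\ \mathsf U\ (\mathit{halt}\wedge\neg\beta)\big)\Big).$$

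Lemma 3 gives the following property.

> $(\ast)$ Suppose that $p$ holds only at $s$, that $\mathit{init}_\varepsilon$ holds, and that $R_T$ is obeyed at distance $L$. Then $\mathit{fail}_R$ holds iff some rule of $R$ fails at $s$, at distance $L^+$.

Either player can be made responsible for running the timer.

**Lemma 4.** *Let $L$ be sufficiently large, and let $\wp\chi$ be an $(m,L,c,d)$-test for $R_T$ that shares no variables with $R$.*

1. *(Exchange.) The following is an $(m+1,\ L^+,\ \max(L^+,d),\ c)$-test for $R$:*
$$\forall p,V\ \ \overline\wp\ \ \neg\big(\mathit{one}(p)\wedge\mathit{init}_\varepsilon\wedge\mathit{fail}_R\wedge\chi\big).$$
2. *(Delegation.) The following is an $(m+2,\ L^+,\ \max(L^+,c),\ d)$-test for $R$:*
$$\forall p\ \exists V\ \ \wp\ \ \big(\mathit{one}(p)\to(\mathit{init}_\varepsilon\wedge\neg\mathit{fail}_R\wedge\chi)\big).$$

*Proof.* Let $\sigma_\forall$ and $\sigma_\exists$ be the strategies of the given test. In both constructions, $\forall$ raises $p$ only at the first instant $s$ at which a rule of $R$ fails at distance $L^+$. This takes lookahead $L^+$. Writing the $L$-run of $T$ from the first occurrence of $p$ takes no lookahead on $p$.

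*Exchange.* In its first block $\forall$ also writes the run of $T$, and in $\overline\wp$ it plays $\sigma_\exists$. If $R$ is not obeyed, then $\mathit{one}(p)$ and $\mathit{init}_\varepsilon$ hold, $\mathit{fail}_R$ holds by $(\ast)$, and $\chi$ holds because $R_T$ is obeyed. So $\forall$ wins, with lookahead $\max(L^+,d)$.

Player $\exists$ plays $\sigma_\forall$ in $\overline\wp$. Suppose that $R$ is obeyed and the first three conjuncts hold. By $(\ast)$, $R_T$ is not obeyed at distance $L$, so $\sigma_\forall$ makes $\chi$ false. Hence $\exists$ wins, with lookahead $c$.

*Delegation.* Player $\exists$ writes the run of $T$ from the first occurrence of $p$, and plays $\sigma_\exists$ in $\wp$. Suppose that $R$ is obeyed and $\mathit{one}(p)$ holds. Then $\mathit{init}_\varepsilon$ and $\chi$ hold, and $\mathit{fail}_R$ is false by $(\ast)$. So $\exists$ wins, with lookahead $d$.

Player $\forall$ plays $\sigma_\forall$ in $\wp$. If $R$ is not obeyed, then $\mathit{one}(p)$ holds. If $\mathit{init}_\varepsilon\wedge\neg\mathit{fail}_R$ holds as well, then by $(\ast)$ $R_T$ is not obeyed, and so $\chi$ is false. Hence $\forall$ wins, with lookahead $\max(L^+,c)$. ∎

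For sufficiently large $\nu$, let $L_1=2^\nu$ and $L_{j+1}=L_j^+$. Since $2\exp_j(x)\le\exp_j(x+1)$ for $j\ge1$, induction gives

$$\exp_j(\nu)\le L_j\le\exp_j(\nu+j).\tag{1}$$

Put $\lambda_0=\lambda_1=0$, and $\lambda_j=L_j$ for $j\ge2$.

**Theorem 3.** *Fix $1\le g\le h$. Given $R$ and a sufficiently large $\nu$, a $(2h-g,\ L_h,\ \lambda_h,\ \lambda_{g-1})$-test for $R$ can be built in time polynomial in $\nu$ and the size of $R$.*

*Proof.* We argue for all rule sets simultaneously. Lemma 2 gives the parameters $(1,L_1,\lambda_1,\lambda_0)$. Exchange turns $(j,L_j,\lambda_j,\lambda_{j-1})$ into $(j+1,L_{j+1},\lambda_{j+1},\lambda_j)$, so $g-1$ exchanges give $(g,L_g,\lambda_g,\lambda_{g-1})$.

Each of $h-g$ delegations then adds two blocks, raises the two middle indices by one, and preserves the last parameter. The number of steps is constant. ∎

## 6 The Complexity of QLTL Separation

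### 6.1 Simulating machines

We now place a computation in front of a test. For a language $K$, call a polynomial-time map $w\mapsto\varphi_w$ a *$(g,h)$-reduction* if:

- for $w\in K$, $\exists$ wins the sentence $\varphi_w$ with lookahead $\lambda_{g-1}$;
- for $w\notin K$, $\forall$ wins it with lookahead $\lambda_h$.

Here $\nu$ is polynomial in $|w|$, may be taken larger than any given constant, and satisfies $|\varphi_w|\ge2\nu$. The last condition holds below because $\mathit{count}$ is a subformula.

**Lemma 5.** *Let $1\le g\le h$. Every language in $h$-EXPSPACE has a $(g,h)$-reduction to sentences with $2h-g+1$ blocks, the first existential.*

*Proof.* Let $M$ be a deterministic machine deciding the language. By (1), we can choose $\nu$ so that its computation on $w$ fits in configurations of length $L_h-2$. Let $\wp\chi$ be the test of Theorem 3 for $R_M$, and let $\mathit{rej}$ say that $\gamma$ carries the rejecting state. Put

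$$\mathit{run}_w=p\wedge\mathit{one}(p)\wedge\mathit{init}_w\wedge\mathsf G\neg\mathit{rej},\qquad\varphi_w=\exists p,V\ \wp\ (\mathit{run}_w\wedge\chi).$$

Both players use their strategies for the test in $\wp$. If $M$ accepts, $\exists$ wins by raising $p$ at $0$ and writing the $L_h$-run from $0$. If $M$ rejects, then by Lemma 3 no interpretation that satisfies $\mathit{run}_w$ obeys $R_M$ at distance $L_h$. So $\forall$ falsifies $\chi$ whenever $\mathit{run}_w$ holds. ∎

For time classes we simulate alternating machines. The usual encoding, in which $\forall$ supplies the universal choices in order, is unsound here. Player $\forall$ must fix its first block without seeing the computation, and $\exists$ may read all of that block in advance.

We let $\forall$ *guess* the current configuration instead, and make the machine wait until the guess is right.

**Lemma 6.** *Let $1\le g\le h$. Every language in $(h+1)$-EXPTIME has a $(g,h)$-reduction to sentences with $2h-g+2$ blocks, the first universal.*

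*Proof.* By (F4), the language is decided by an alternating machine $M$ in space $E_h$. We may assume that all its computations halt, and that each non-halting configuration $C$ is existential or universal, with successors $\Delta_0(C)$ and $\Delta_1(C)$. Call a reachable configuration *good* if $M$ accepts from it, and *bad* otherwise. Add a third instruction $\mathit{stay}$, which changes nothing.

Choose $\nu$, $\wp\chi$ and $\mathit{run}_w$ as in Lemma 5, and let $L=L_h$. Take fresh variables for a value $\gamma'\in\Gamma\cup\{\#\}$ and a bit $x$. Write $\mathit{sep}$ for $\gamma=\#$, and define

$$\begin{aligned}
\mathit{hit}&=\mathsf X\big((\neg\mathit{sep}\wedge\gamma'=\gamma)\ \mathsf U\ \mathit{sep}\big),\\
\mathit{univ}&=\mathsf X\big(\neg\mathit{sep}\ \mathsf U\ (\gamma\text{ carries a universal state})\big),\\
\mathit{next}(\xi)&=\mathsf X\big(\neg\mathit{sep}\ \mathsf U\ (\mathit{sep}\wedge\xi)\big),\\
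\mathit{follow}&=\mathsf G\Big(\mathit{sep}\to\big[\big(\neg\mathit{hit}\leftrightarrow\mathit{next}(\iota=\mathit{stay})\big)\wedge\big((\mathit{hit}\wedge\mathit{univ})\to\mathit{next}(\iota=x)\big)\big]\Big).
\end{aligned}$$

Say that row $j$ of an $L$-run is *hit* if $\gamma'$ agrees with $\gamma$ along $C_j$. Then $\mathit{follow}$ says that the instruction of row $j+1$ is $\mathit{stay}$ exactly when row $j$ is not hit. It also says that, if row $j$ is hit and $C_j$ is universal, this instruction is the value of $x$ at the start of row $j+1$. Put

$$\varphi_w=\forall\gamma',x\ \ \exists p,V\ \ \wp\ (\mathit{run}_w\wedge\mathit{follow}\wedge\chi).$$

Again both players use their strategies for the test in $\wp$.

Suppose that $M$ accepts $w$. Player $\exists$ raises $p$ at $0$ and writes an $L$-run from $0$. At the start of row $j+1$ it knows the current $x$ and whether row $j$ was hit. If $\mathit{follow}$ prescribes the instruction, it takes that one. Otherwise it takes an instruction in $\{0,1\}$ that leads to a good configuration. By induction every $C_j$ is good, so this choice is possible and $\mathit{rej}$ never holds. The block $p,V$ is chosen without lookahead and obeys $R_M$. Hence $\exists$ wins with lookahead $\lambda_{g-1}$.

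Suppose that $M$ rejects $w$. Let $D_0,D_1,\dots$ list all words of $\Gamma^{L-2}$ cyclically. Player $\forall$ sets $\gamma'=\#D_0\#D_1\cdots$. Whenever $D_j$ is a bad universal configuration, it sets $x$ along $\#D_{j+1}$ to a bit $i$ such that $\Delta_i(D_j)$ is bad. Elsewhere it sets $x=0$. This interpretation is fixed in advance, so the whole strategy has lookahead $\lambda_h$.

Assume, for a contradiction, that some outcome satisfies the matrix. As $\chi$ holds, $R_M$ is obeyed at distance $L$. By Lemma 3, $V$ is an $L$-run from $0$, so its rows are aligned with those of $\gamma'$.

Every $C_j$ is bad, by induction. Indeed, $\mathit{stay}$ preserves badness, and so does every step from a bad existential or halting configuration. A step from a universal configuration occurs only when $C_j=D_j$, and then it follows $x$.

Moreover, infinitely many rows are hit, since a configuration is repeated until the cyclic list reaches it. The run therefore follows a computation of $M$ to its end. The halting configuration reached is bad, hence rejecting. This contradicts $\mathsf G\neg\mathit{rej}$. ∎

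### 6.2 Matching the bounds

**Lemma 7.** *Let $h\ge1$. The problem $\mathrm{Sep}(k,a,b)$ is*

1. *$(h+1)$-EXPTIME-hard if $h\le k-2$, $\ h\le\hat b$, and $2h\le k+\hat a-1$;*
2. *$h$-EXPSPACE-hard if $h\le k-1$, $\ h\le\hat a$, and $2h\le k+\hat b$;*
3. *$(h+1)$-EXPTIME-hard if $h\le k-3$, $\ h\le\hat a$, and $2h\le k+\hat b-2$.*

*Proof.* Take $\nu\ge2k$. For $2\le j\le h$, (1) gives $k\lambda_j\le\exp_j(\nu+j+k)\le\exp_j(2\nu)$, while $k\lambda_0=k\lambda_1=0$.

Now let $j\le h$, and consider an instance of size at least $2\nu$. By Lemma 1, it is positive if $\exists$ wins with lookahead $\lambda_j$ and $j\le\hat a$. It is negative if $\forall$ wins with lookahead $\lambda_j$ and $j\le\hat b$. Below, sentences with fewer than $k$ blocks are padded with unused innermost blocks.

For item 1, use Lemma 6 with $g=\min(h,\hat a+1)$. The number of blocks is $\max(h+2,\ 2h-\hat a+1)\le k$. We also have $g-1\le\hat a$ and $h\le\hat b$, as required.

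For item 2, apply Lemma 5 to the complement of the given language, with $g=\min(h,\hat b+1)$, and negate the sentence. The result begins with $\forall$ and has $\max(h+1,\ 2h-\hat b)\le k$ blocks. Negation exchanges the players. So $\exists$ wins on members with lookahead $\lambda_h$, where $h\le\hat a$, and $\forall$ wins on non-members with lookahead $\lambda_{g-1}$, where $g-1\le\hat b$.

For item 3, proceed as in item 2 with Lemma 6 in place of Lemma 5, and add an unused universal block in front. The number of blocks is $\max(h+3,\ 2h-\hat b+2)\le k$. ∎

We can now state the main result.

**Theorem 4.** *For every fixed $k\ge2$ and $a,b\in\mathbb N\cup\{\infty\}$, the problem $\mathrm{Sep}(k,a,b)$ is complete for the smallest of*

$$(k-1)\text{-EXPSPACE},\quad \Big\lceil \tfrac{k+\hat a}{2}\Big\rceil\text{-EXPTIME},\quad \Big\lfloor \tfrac{k+\hat b}{2}\Big\rfloor\text{-EXPSPACE},\quad (\max(\hat a,\hat b)+1)\text{-EXPTIME},$$

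*where classes of infinite height are omitted.*

*Proof.* The four upper bounds are given, in order, by classic truth, by $H_a$, by $\{\varphi:\neg\varphi\notin H_b\}$, and by Theorem 1.

Each of the four classes is $1$-EXPSPACE or lies above it in the chain. It thus suffices to prove hardness for every class of the chain that lies above none of the four. We distinguish two cases, with $h\ge1$ in both.

- *The class is $h$-EXPSPACE.* Then
$$h\le k-1,\qquad2h\le k+\hat a-1,\qquad2h\le k+\hat b,\qquad h\le\max(\hat a,\hat b).$$
If $h\le\hat a$, Lemma 7(2) applies. Otherwise $\hat a\le h-1$ and $h\le\hat b$. The second inequality then gives $h\le k-2$. So Lemma 7(1) applies, and it implies $h$-EXPSPACE-hardness.

- *The class is $(h+1)$-EXPTIME.* Then
$$h\le k-2,\qquad2h\le k+\hat a-1,\qquad2h\le k+\hat b-2,\qquad h\le\max(\hat a,\hat b).$$
If $h\le\hat b$, Lemma 7(1) applies. Otherwise $\hat b\le h-1$ and $h\le\hat a$. The third inequality then gives $h\le k-3$, so Lemma 7(3) applies. ∎

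The following corollaries place no assumption on how the set $S$ is defined.

**Corollary 1.** *Let $S$ be a set of classically true sentences that contains all behaviorally true ones. For every $n\ge2$, $S$ is $(n+1)$-EXPTIME-hard on the prefix $(\forall\exists)^n$.*

*Proof.* The set $S$ is a separator for $\mathrm{Sep}(2n,0,\infty)$, and $n+1\le2n-1$. ∎

Behavioral truth attains this bound. For $n=1$ the optimum is EXPSPACE, and it is attained by classic truth.

**Corollary 2.** *Let $S$ contain all behaviorally true sentences, and never contain both a sentence and its negation. Then $S$ is 2-EXPTIME-hard already on the prefix $\forall\exists\forall$.*

*Proof.* If $\models_0\neg\varphi$, then $\neg\varphi\in S$ and so $\varphi\notin S$. Hence $S$ is a separator for $\mathrm{Sep}(3,0,0)$. ∎

Weak-behavioral truth is such a set, and it attains the bound for all prefixes at once [DP21, Theorem 9].

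**Corollary 3.** *Fix the prefix $(\forall\exists)^n$ with $n\ge3$. Some set of classically true sentences in $(n+1)$-EXPTIME contains every $\varphi$ that is true with lookahead $\exp_2(|\varphi|)$. No such set contains every $\varphi$ that is true with lookahead $\exp_3(|\varphi|)$.*

*Proof.* By Theorem 4, $\mathrm{Sep}(2n,2,\infty)$ is in $(n+1)$-EXPTIME. Since $n+2\le2n-1$, the problem $\mathrm{Sep}(2n,3,\infty)$ is $(n+2)$-EXPTIME-hard. The time hierarchy theorem gives the second claim. ∎

## 7 Related Work in Formal Methods

The closest work is [DP21]. The upper bounds for $\mathrm{Sep}(2n,0,\infty)$ and $\mathrm{Sep}(k,0,0)$ follow from its two semantics. Its lower bounds come from synthesis [PR89, PR90] and concern those particular semantics. They do not bound the complexity of separators, since an unrealizable specification may be classically true. The case $a=b=\infty$ of Theorem 4 is the theorem of Sistla, Vardi and Wolper [SVW87]. For the prefix $\forall\exists$, classic truth has been studied as an EXPSPACE-complete relaxation of realizability, under the name of strong satisfiability [SHY13].

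Our tests build on established techniques. Nested counters go back to Stockmeyer [Sto74], and the exchange step follows the pattern of [SVW87]. Having one player produce a counter that is audited out of its sight, as in the delegation step, is an idea of Peterson and Reif [PeR79]. Comparing addresses with a marked position is standard in temporal lower bounds [VS85]. Stating lower bounds as inseparability results follows Compton and Henson [CH90]. What we add is the accounting of lookahead for both players, the optimal combination of the two steps, the simulation in Lemma 6, and the matching hybrid semantics.

Lookahead for a single process is the subject of delay games. Klein and Zimmermann [KZ16] prove that deciding whether some lookahead suffices for an LTL objective is 3-EXPTIME-complete. Our buffering of pending letters is the usual one for such games. Winter and Zimmermann decide the existence of computable Skolem functions for HyperLTL [WZ24], and recover classic truth by games with prophecies [WZ25]. Beutner and Finkbeiner [BF25] use games with hierarchical information as a sound approximation of HyperLTL, in close analogy with the behavioral semantics. Bellier et al. [BBDM21] give a compositional semantics whose behavioral fragment is 2-EXPTIME-complete. Each of these works studies a specific semantics or game. We are not aware of an earlier classification of the separation problems considered here.

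## 8 Conclusion

We determined the cost of telling true QLTL sentences from false ones, for every fixed number $k\ge2$ of blocks and every pair of tower heights bounding the lookahead of the two sides. One of four procedures is always optimal: classic evaluation, the hybrid semantics applied to the sentence, the hybrid semantics applied to its negation, or the staggered game.

In particular, both bounds of [DP21] are optimal over whole families of semantics. On $(\forall\exists)^n$ with $n\ge2$, no classically sound extension of Behavioral QLTL is cheaper than Behavioral QLTL itself. Among extensions that are only required to be consistent with negation, none is cheaper than the weak-behavioral one.

## References

- **[BBDM21]** D. Bellier, M. Benerecetti, D. Della Monica, F. Mogavero. Good-for-Game QPTL: An alternating Hodges semantics. arXiv:2104.06085, 2021.
- **[BF25]** R. Beutner, B. Finkbeiner. On hyperproperty verification, quantifier alternations, and games under partial information. FMCAD 2025.
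- **[CH90]** K. Compton, C. W. Henson. A uniform method for proving lower bounds on the computational complexity of logical theories. *Ann. Pure Appl. Logic* 48, 1990.
- **[CKS81]** A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28, 1981.
- **[DK08]** C. Dax, F. Klaedtke. Alternation elimination by complementation. LPAR 2008.
- **[DP21]** G. De Giacomo, G. Perelli. Behavioral QLTL. arXiv:2102.11184, 2021.
- **[FS05]** B. Finkbeiner, S. Schewe. Uniform distributed synthesis. LICS 2005.
- **[GTW02]** E. Grädel, W. Thomas, T. Wilke (eds.). *Automata, Logics, and Infinite Games*. LNCS 2500, 2002.
- **[KV01]** O. Kupferman, M. Vardi. Synthesizing distributed systems. LICS 2001.
- **[KZ16]** F. Klein, M. Zimmermann. Prompt delay. arXiv:1602.05045, 2016.
- **[MS95]** D. Muller, P. Schupp. Simulating alternating tree automata by nondeterministic automata. *Theor. Comput. Sci.* 141, 1995.
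- **[PeR79]** G. Peterson, J. Reif. Multiple-person alternation. FOCS 1979.
- **[Pit07]** N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Log. Methods Comput. Sci.* 3(3), 2007.
- **[PR89]** A. Pnueli, R. Rosner. On the synthesis of a reactive module. POPL 1989.
- **[PR90]** A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. FOCS 1990.
- **[SHY13]** M. Shimakawa, S. Hagihara, N. Yonezaki. Complexity of strong satisfiability problems for reactive system specifications. *IEICE Trans. Inf. Syst.*, 2013.
- **[Sto74]** L. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
- **[SVW87]** A. P. Sistla, M. Vardi, P. Wolper. The complementation problem for Büchi automata with applications to temporal logic. *Theor. Comput. Sci.* 49, 1987.
- **[VS85]** M. Vardi, L. Stockmeyer. Improved upper and lower bounds for modal logics of programs. STOC 1985.
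- **[WZ24]** S. Winter, M. Zimmermann. Tracy, traces, and transducers: Computable counterexamples and explanations for HyperLTL model-checking. arXiv:2404.18280, 2024.
- **[WZ25]** S. Winter, M. Zimmermann. Prophecies all the way: Game-based model-checking for HyperQPTL beyond $\forall^*\exists^*$. arXiv:2504.08575, 2025.
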